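# When Everyone Shapes the Reward: The Optimal Price of Anarchy of Multi-Provider Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model provider who faces a KL-regularized language model gains by exaggerating her preferences, and her optimal bounded reward is a threshold (Wang et al., 2026). We ask what happens when $n$ providers share one model and all of them shape their rewards. We consider pure equilibria on one prompt, with nonnegative utilities, an exact follower, and a KL budget $\lambda\ge1$. Capping the rewards fails. Already with three providers, every equilibrium can leave every provider exponentially worse off, in $\lambda$, than no alignment at all. We replace the cap by a harmonic rank rule that uses no payments. Under this rule, a reward built from a provider's true ranking is always a best response, and every equilibrium is $O(\log n)$-proportionally fair against all policies that one reward with the full budget can induce. For strict rankings the equilibrium policy is unique, and an averaging algorithm converges to it at a rate independent of the number of responses. Finally, consider all rules that limit each provider's influence, respect data processing, and enforce the KL budget. We prove that the best price of anarchy in this class is $\Theta(\log(2+n/\lambda))$ whenever $\lambda\ge2\ln\ln(2+n)$.

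## 1 Introduction

Large language models (LLMs) are usually aligned by maximizing a reward subject to a KL penalty toward a base policy. Wang et al. (2026) observed that the user's own utility is then the wrong reward to supply. They modeled alignment as a Stackelberg game in which a provider chooses a reward in $[0,B]$, where the cap $B$ guards against reward hacking. The optimal choice gives reward $B$ to responses above a threshold and $0$ to those below it. They also proposed that alignment be studied more broadly as incentive design.

Their game has one provider, but a deployed model often serves many groups. If each group supplies a reward model, each has the same reason to exaggerate, and each treats the rewards of the others as more bias to overcome. This leads to the question:

> *When every provider shapes her reward optimally, how should rewards be limited, and how good can the shared model be?*

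We let each of $n$ providers play the Stackelberg leader against the policy produced by the others. The platform chooses an *influence rule*, which specifies how one provider may change that policy. The rule must keep equilibria within KL divergence $\lambda=B/\beta\ge1$ of the base policy, where $\beta$ is the regularization strength. We compare equilibria with every policy that a single designer could induce using the whole cap. Throughout, we fix a prompt and assume finitely many responses, nonnegative utilities, and a follower that solves its problem exactly. Equilibria are pure.

Our contributions are as follows.

1. **The cap fails.** When $n$ is a multiple of three, there are instances in which truthful rewards benefit everyone, yet every equilibrium gives every provider an $e^{-\Omega(\lambda)}$ fraction of her utility under the base policy (Section 3).
2. **A harmonic rank rule repairs it.** With the other rewards held fixed, no provider gains by distorting her ranking. Every equilibrium is $O(\log n)$-proportionally fair. For strict rankings, the equilibrium policy is unique and can be approximated in polynomially many alignment rounds, given exact ranks (Section 4).
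3. **The logarithm is unavoidable.** For $\lambda\ge2\ln\ln(2+n)$, every rule that respects data processing and the KL budget has an equilibrium that can be improved by a factor $\Omega(\log(2+n/\lambda))$ for all providers at once. A refinement of the harmonic rule matches this bound (Section 5).

## 2 Related Work

**Reward Shaping for Alignment.** Wang et al. (2026) solve the case $n=1$. Balashankar et al. (2025) transform a reward through its rank under the base policy. Munos et al. (2024) reward a response by its win rate against the current policy, which for a fixed ranking is linear in the rank. Our reward is a convex function of the rank under the current policy. We prove that such rewards still form a monotone operator. The convergence argument that follows is adapted from Munos et al. (2024) and Sokota et al. (2023).

**Game-theoretic Alignment.** Chen et al. (2026) apply common agency (Bernheim and Whinston, 1986) to a KL-regularized model, with principals who pay for incentives. Sun et al. (2024) use payments to elicit reward models. Without payments, Kleine Buening et al. (2025) show that dominant-strategy truthfulness costs a factor $n$ in utilitarian welfare. We also avoid payments. We study equilibria and proportional fairness, so their impossibility does not apply.

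**Fair Public Decisions.** Proportional fairness (Kelly et al., 1998) implies guarantees for Nash welfare and the core (Fain et al., 2016). The closest result to ours is due to Ebadian et al. (2024). For $m$ alternatives, they show that the best proportional fairness is $\Theta(\log m)$ from truthfully reported rankings and $\Omega(\sqrt m)$ for strategyproof ranking rules. For an LLM, $m$ is exponential in the response length. Our upper bounds do not depend on $m$, hold at strategic equilibria, and respect a KL budget. Our lower bound also covers rules that use cardinal utilities.

Several ingredients have earlier sources. Harmonic scores appear in Boutilier et al. (2015), and comparison with a random lottery in Cheng et al. (2020). Influence budgets go back to Hylland and Zeckhauser (1979). Our constraint is a one-sided version of the trade-off constraints of Dong et al. (2022). Threshold rewards resemble strategic approval ballots (Myerson and Weber, 1993), and our counterexample is in the spirit of the majority cycles of McKelvey (1976).

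## 3 Limitation of Capped Rewards with Several Providers

**Notation.** Fix a prompt and a finite set $Y$ of responses. The base policy $\rho_{\rm base}$ has full support on $Y$. Provider $i\in\{1,\dots,n\}$ has a utility $u_i:Y\to[0,\infty)$ that is not identically zero, and $u_i(\rho)=\mathbb E_\rho u_i$. We assume $\lambda=B/\beta\ge1$.

### 3.1 The Shared Alignment Pipeline

The LLM maximizes the average of the providers' rewards minus $\beta\,\mathrm{KL}(\rho\|\rho_{\rm base})$. Let $r_i$ denote provider $i$'s reward divided by $n\beta$. The aligned policy is then

$$\rho\propto\rho_{\rm base}\exp\Big(\sum_j r_j\Big).$$

The policy without provider $i$ is $\nu_i\propto\rho_{\rm base}\exp(\sum_{j\ne i}r_j)$, so that $\rho\propto\nu_ie^{r_i}$. Provider $i$ is therefore a Stackelberg leader whose base policy is $\nu_i$.

The cap of Wang et al. (2026) becomes $0\le r_i\le\lambda/n$. By their Theorem 1, a best response $r_i$ satisfies

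$$r_i(y)=\lambda/n\ \text{ if }u_i(y)>u_i(\rho),\qquad r_i(y)=0\ \text{ if }u_i(y)<u_i(\rho).\tag{1}$$

### 3.2 Limitation of Threshold Rewards

**Motivating example: a race to the bottom.** Consider three providers and a response that is useless to one of them and slightly above average for the other two. It receives two full rewards. A response that is excellent for one provider and useless to the others receives only one. Responses of the first kind take over, and every provider's average falls. The thresholds in (1) fall with the averages, so still worse responses begin to receive two rewards.

**Theorem 1 (Failure of the cap).** *Let $n$ be a multiple of $3$ and $\lambda\ge7$. There is an instance with utilities in $[0,1]$ in which the truthful rewards $r_i=(\lambda/n)u_i$ make every provider strictly better off than $\rho_{\rm base}$. In the same instance, pure Nash equilibria of the capped game exist, and all of them satisfy*

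$$u_i(\rho)\le10\,e^{-\lambda/32}\,u_i(\rho_{\rm base})\qquad\text{for every }i.$$

The proof is in Appendix A.1. No reward model in this instance is inaccurate, and the KL budget is respected. The loss comes entirely from optimal shaping.

## 4 Harmonic Reward Shaping for Multi-Provider Alignment

### 4.1 Game Formulation

Given $\nu_i$, choosing $r_i$ up to an additive constant is the same as choosing a full-support policy $\rho$. We can therefore describe a limit on rewards by the policies it permits.

**Definition 1 (Influence rule).** An influence rule $\mathcal R$ assigns to each full-support distribution $\nu$ on each finite set a nonempty compact set $\mathcal R(\nu)$ of full-support distributions on that set. It must respect *data processing*: if $\rho\in\mathcal R(\nu)$ and $K$ is a Markov kernel such that $\nu K$ has full support, then $\rho K\in\mathcal R(\nu K)$. The rule may depend on $n$ and $\lambda$.

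In words, a permitted change remains permitted when responses are relabeled, merged, or randomly rewritten. A constant kernel shows that $\nu\in\mathcal R(\nu)$. The cap is an influence rule. So is any finite cap combined with bounds on total variation, KL, $\chi^2$, or Rényi divergence between $\rho$ and $\nu$.

**Definition 2 (Equilibrium and safety).** Rewards $r_1,\dots,r_n$ form an *equilibrium* if, for each $i$, the policy $\rho$ maximizes $u_i$ over $\mathcal R(\nu_i)$. A rule is *safe* if $\mathrm{KL}(\rho\|\rho_{\rm base})\le\lambda$ at every equilibrium of every instance with $n$ providers.

This is the social equilibrium of Debreu (1952). A deviation holds the other rewards fixed and must satisfy the deviator's own constraint. For the cap it is ordinary Nash equilibrium.

Let $\Sigma$ be the set of policies $\sigma\propto\rho_{\rm base}e^r$ with $0\le r\le\lambda$. These are the policies available to the single leader of Wang et al. (2026). They include $\rho_{\rm base}$, and each satisfies $\sigma\le e^\lambda\rho_{\rm base}$. We measure the price of anarchy through proportional fairness:

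$$\mathrm{PoA}(\mathcal R)=\sup_{\text{instances}}\ \sup_{\text{equilibria }\rho}\ \max_{\sigma\in\Sigma}\ \frac1n\sum_{i}\frac{u_i(\sigma)}{u_i(\rho)}.$$

A planner who knew the utilities could attain ratio $1$ by maximizing $\sum_i\ln u_i$ over the convex set $\Sigma$. Any larger value is a cost of leaving the rewards to the providers.

### 4.2 Characterizing the Best Response

For $\varepsilon,\theta>0$, let $L=\ln(1+1/\theta)$ and define, for $p\in[0,1]$,

$$f(p)=\frac{\varepsilon}{L\,(p+\theta)},\qquad z=\int_0^1e^{-f},\qquad h(p)=\frac1z\int_0^pe^{-f}.$$

The function $f$ is convex and decreasing, with $\int_0^1f=\varepsilon$. The function $h$ is a convex increasing bijection of $[0,1]$. By Jensen's inequality, $e^{-\varepsilon}\le z\le1$.

**Definition 3 (Harmonic rule).** Let

$$\mathcal H_{\varepsilon,\theta}(\nu)=\{\rho:\ h(\rho(A))\le\nu(A)\text{ for all }A\subseteq Y\}.$$

The *harmonic rule* $\mathcal H$ uses $\varepsilon=\lambda/n$ and, unless stated otherwise, $\theta=(4n)^{-2}$.

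The rule allows a provider to give large rewards to rare responses. However, she cannot move all of her influence to the very top of her ranking.

Order the responses from best to worst. Given a full-support policy $\rho$, divide $[0,1]$ into consecutive intervals $I(y)$ of length $\rho(y)$, in that order. The *rank reward* is

$$R^\rho(y)=-\ln\Big(\frac1{\rho(y)}\int_{I(y)}e^{-f(p)}\,dp\Big).\tag{2}$$

It lies between the values of $f$ at the endpoints of $I(y)$. When individual responses have negligible probability, it is simply $f(p)$, where $p$ is the chance that a fresh sample from $\rho$ beats $y$.

**Theorem 2 (Optimality of the rank reward).** *$\mathcal H_{\varepsilon,\theta}$ is an influence rule. For each $\nu$ and each ordering of $Y$, exactly one policy satisfies $\rho\propto\nu\exp(R^\rho)$. This policy lies in $\mathcal H_{\varepsilon,\theta}(\nu)$ and maximizes there the probability of every initial segment of the ordering. It is therefore a best response for every utility consistent with the ordering. For a utility without ties, it is the only best response.*

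The proof is in Appendix A.2. The platform can apply (2) on a provider's behalf. Exaggerating the strength of a preference then has no effect. With the other rewards held fixed, misreporting the order cannot help.

### 4.3 Fairness of Every Equilibrium

**Theorem 3 (Fairness).** *Let $\varepsilon=\lambda/n$ and suppose $\gamma:=2nL\theta<1$. The harmonic rule is safe. For every equilibrium $\rho$ and every policy $\sigma\le e^\lambda\rho_{\rm base}$,*

$$\frac1n\sum_i\frac{u_i(\sigma)}{u_i(\rho)}\le\alpha:=1+\frac{2L}{1-\gamma}.$$

*The default $\theta$ gives $\alpha\le1+4\ln(1+16n^2)$. Choosing $\theta=1/(n\ln^2n)$ gives $\alpha=(2+o(1))\ln n$ as $n\to\infty$.*

The proof is in Appendix A.3. If a response is $t$ times better than a provider's average, Markov's inequality puts it in her top $1/t$ fraction. Her reward for it therefore grows in proportion to $t$, until $f$ levels off. A threshold reward carries no such information.

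**Corollary 1.** *Let $\rho$ and $\sigma$ be as in Theorem 3. The Nash welfare $(\prod_iu_i)^{1/n}$ of $\sigma$ is at most $\alpha$ times that of $\rho$. Every group containing a fraction $s>0$ of the providers has a member with $u_i(\sigma)\le(\alpha/s)\,u_i(\rho)$.*

The first claim is the AM–GM inequality. The second follows by averaging over the group, and is an approximate core guarantee.

### 4.4 Computing the Equilibrium

Fix for each provider an ordering consistent with $u_i$, and let $R_i^\rho$ be her rank reward.

> **Algorithm 1 (Harmonic reward shaping).** Set $S_0=0$. For $t=0,1,2,\dots$:
>
> 1. Align the model to $S_t$, obtaining $\rho_t\propto\rho_{\rm base}e^{S_t}$.
> 2. Compute the rank rewards $R_i^{\rho_t}$ from (2).
> 3. Set $S_{t+1}=(1-\eta_t)S_t+\eta_t\sum_iR_i^{\rho_t}$, where $\eta_t=2/(t+2)$.

**Theorem 4 (Existence, uniqueness and convergence).** *Under the harmonic rule, exactly one policy $\rho^*$ satisfies $\rho^*\propto\rho_{\rm base}\exp(\sum_iR_i^{\rho^*})$, and it is an equilibrium policy. If no utility has ties, it is the only equilibrium policy. With exact alignment steps and exact ranks, Algorithm 1 satisfies*

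$$\mathrm{KL}(\rho^*\|\rho_t)\le\frac{2}{t+1}\Big(\frac{\lambda}{L\theta}\Big)^2\qquad(t\ge1).$$

The proof is in Appendix A.4. For the default $\theta$, the number of rounds is polynomial in $n$, $\lambda$ and the inverse accuracy. It does not depend on $Y$ or on the base policy.

## 5 The Optimal Price of Anarchy

The harmonic rule discards the strength of preferences. One might hope that a rule which retains it could remove the logarithm.

**Theorem 5 (Lower bound).** *There is a universal constant $c>0$ with the following property. For all $n$, all $\lambda\ge1$ and every safe influence rule, there are an instance, an equilibrium $\rho$ and a policy $\sigma\in\Sigma$ such that*

$$u_i(\sigma)\ge c\,\min\{\ln(2+n/\lambda),\,e^{\lambda/2}\}\;u_i(\rho)\qquad\text{for every }i.$$

The proof is in Appendix A.5. Safety limits each provider to moving $O(\lambda/n)$ probability mass. This influence must cover logarithmically many scales of rarity, so at some scale little of it is left. At that scale, providers barely reward their second-best responses. We build an instance in which those responses are the ones that could be shared.

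Since all providers gain in Theorem 5, the lower bound also applies to Nash welfare, the core and Pareto efficiency. It shows that the harmonic rule is optimal up to a constant when $2\ln\ln(2+n)\le\lambda\le\sqrt n$. For larger budgets we combine that rule with a limit on the *expected* reward.

**Theorem 6 (Matching upper bound).** *For all $n$ and all $\lambda\ge1$, there is a safe influence rule under which every instance has an equilibrium. Every equilibrium $\rho$ and every $\sigma$ with $\mathrm{KL}(\sigma\|\rho_{\rm base})\le\lambda$ satisfy*

$$\frac1n\sum_i\frac{u_i(\sigma)}{u_i(\rho)}\le2+32\ln(2+2n/\lambda).$$

The proof is in Appendix A.6. Best responses under this rule use cardinal utilities, and we do not claim uniqueness or an algorithm for it. Theorems 5 and 6 together give the main result.

**Corollary 2.** *Let $\lambda\ge\max\{1,\,2\ln\ln(2+n)\}$. The optimal price of anarchy among safe influence rules is*

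$$\Theta\big(\ln(2+n/\lambda)\big),$$

*with universal constants. This order is attained by a rule that always has an equilibrium.*

In particular, in this range a constant price of anarchy is possible exactly when the KL budget is at least proportional to the number of providers.

## 6 Future Work

Our guarantees concern pure equilibria with unilateral deviations. They do not cover collusion, or a provider who anticipates how the other rewards will be recomputed after her report. The lower bound does not cover mechanisms outside Definition 1, such as those that use payments or refer directly to the base policy. We have not analyzed sampled ranks or token-level decoders, and we report no experiments. The leading constant in Corollary 2 is open, as is the exact order when $\lambda<2\ln\ln(2+n)$.

## 7 Conclusion

Threshold shaping is optimal for one provider, but it can harm everyone when several providers use it. The outcome depends on how their influence is limited. A harmonic rank rule keeps the KL guarantee of the cap and makes the true ranking a best response. Its equilibria are fair up to a logarithmic factor, and in the range of Corollary 2 a refinement is optimal up to constants among safe influence rules.

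## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

**Existence.** Fix the other rewards, and let $m$ be provider $i$'s optimal utility. The sum $\sum_y\nu_i(y)e^{r_i(y)}(u_i(y)-m)$ is at most $0$ for every capped $r_i$, with equality exactly at her best responses. Maximizing it coordinatewise shows that the best responses are those in (1), with threshold $m$. They form a face of the box $[0,\lambda/n]^Y$, which is convex. Payoffs are continuous, so Kakutani's theorem gives an equilibrium.

**The instance.** Split the providers into three equal groups. Let

$$k=e^{\lambda/3},\qquad D=\lfloor\log_{10}k\rfloor-1\ge0,\qquad v_\ell=(4/5)^\ell.$$

For each group $g$, create the following responses.

- For $0\le\ell\le D$, response $b_{g,\ell}$ has utility $0$ for group $g$ and $v_\ell$ for the other groups. Its base weight is $10^\ell$.
- Response $a_g$ has utility $1$ for group $g$ and $0$ for the others. Its base weight is $W=\sum_{\ell=0}^D10^\ell<k/9$.

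Normalizing the weights gives $\rho_{\rm base}(a_g)=1/6$, so $u_i(\rho_{\rm base})\ge1/6$. Truthful rewards tilt the base policy by a positive multiple of the nonconstant function $\sum_iu_i$. This strictly increases its mean, and by symmetry every provider gains.

**The equilibria.** Take any equilibrium. Relabel the groups so that group 1 has the largest expected utility $m$, and write $u$ for its utility function. All expected utilities lie in $(0,1)$.

Suppose $m\ge v_D$. Then $v_\ell>m\ge v_{\ell+1}$ for some $\ell<D$. By (1), the weight of each $b_{g,j}$ with $j\le\ell$ is multiplied by exactly $k^2$, and that of $a_1$ by $k$. Every other response has $u\le m$. Dropping those responses from the identity $\mathbb E_\rho(u-m)=0$ gives

$$0\le kW+k^2\sum_{j\le\ell}10^j(2v_j-3m)\le kW+k^2\,8^\ell\Big(\frac{16}7-\frac{12}5\Big)<k^2\Big(\frac19-\frac4{35}\Big)<0.$$

This is a contradiction. Hence $m<(4/5)^D\le\frac{25}{16}e^{-\lambda/32}$, using $D\ge\lambda/(3\ln10)-2$. Comparing with $1/6$ proves the theorem. ∎

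### A.2 Proof of Theorem 2

The set $\mathcal H_{\varepsilon,\theta}(\nu)$ is closed. It is convex because its constraints read $\rho(A)\le h^{-1}(\nu(A))$. It contains $\nu$ because $h(p)\le p$. Its members have full support, by the constraint for $A=Y\setminus\{y\}$.

For a kernel $K$ and a set $A$, put $A_t=\{y:K(y,A)>t\}$. By Jensen's inequality,

$$h(\rho K(A))=h\Big(\int_0^1\rho(A_t)\,dt\Big)\le\int_0^1\nu(A_t)\,dt=\nu K(A).$$

Thus $\mathcal H_{\varepsilon,\theta}$ is an influence rule.

By (2), the condition $\rho\propto\nu\exp(R^\rho)$ says that $\nu(y)=\int_{I(y)}h'$ for all $y$. Equivalently, $h(\rho(T))=\nu(T)$ for every initial segment $T$. These equations have a unique solution, and it has full support. For any $A$, the intervals $I(y)$ with $y\in A$ have total length $\rho(A)$. Since $h'$ is increasing, $\nu(A)\ge h(\rho(A))$. The solution is therefore permitted, and it attains the largest permitted probability of every initial segment.

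Finally, $u(\rho)=\int_0^\infty\rho(u>t)\,dt$. The solution is thus a best response, and every best response satisfies

$$h(\rho(A))=\nu(A)\qquad\text{for every upper level set }A\text{ of }u.\tag{3}$$

Without ties, (3) determines $\rho$. ∎

### A.3 Proof of Theorem 3

We first prove two lemmas.

**Lemma 1.** *Let $\rho\in\mathcal H_{\varepsilon,\theta}(\nu)$ and $R=\ln(\rho/\nu)-\ln z$. Then $R\ge0$ and $\mathbb E_\rho R\le\varepsilon$. If $\rho$ is a best response for $u$ and $p(y)=\rho(u\ge u(y))$, then*

$$R(y)\ge f(p(y))\qquad\text{and}\qquad u(y)/u(\rho)\le1/p(y).$$

*Proof.* Suppose that $y\in A$ and $\nu(A)=h(p)$, where $p=\rho(A)$. Convexity of $h$ gives

$$\nu(y)=\nu(A)-\nu(A\setminus\{y\})\le h(p)-h(p-\rho(y))\le h'(p)\rho(y).$$

Hence $R(y)\ge f(p)$. Taking $A=Y$ shows $R\ge0$. For a best response, (3) allows $A=\{u\ge u(y)\}$. The last inequality of the lemma is Markov's inequality.

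To bound the mean, order $Y$ by decreasing $\rho/\nu$. Let $H$ be the continuous piecewise linear function with $H(0)=0$ and slope $\nu(y)/\rho(y)$ on $I(y)$. Then $H(1)=1$, and $1/H'$ is nonincreasing. The constraints give $H\ge h$ at the breakpoints, and hence everywhere because $h$ is convex. Using $\ln x\le x-1$ and integrating by parts,

$$\int_0^1\ln\frac{h'}{H'}\le\int_0^1\frac{h'-H'}{H'}=\int_0^1(H-h)\,d\Big(\frac1{H'}\Big)\le0.$$

The left side equals $-\varepsilon-\ln z+\mathrm{KL}(\rho\|\nu)=\mathbb E_\rho R-\varepsilon$. ∎

**Lemma 2.** *Let $\rho=\rho_{\rm base}e^R/Z$, where $R\ge0$ and $\mathbb E_\rho R\le\lambda$. Then $\mathrm{KL}(\rho\|\rho_{\rm base})\le\lambda$ and $\ln Z\le\lambda$. Moreover, $\mathbb E_\sigma R\le2\lambda$ whenever $\mathrm{KL}(\sigma\|\rho_{\rm base})\le\lambda$.*

*Proof.* We have $\mathbb E_\rho R=\mathrm{KL}(\rho\|\rho_{\rm base})+\ln Z$, and both terms are nonnegative. Also, $\mathbb E_\sigma R=\ln Z+\mathrm{KL}(\sigma\|\rho_{\rm base})-\mathrm{KL}(\sigma\|\rho)$. ∎

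**Proof of Theorem 3.** At an equilibrium, put $R_i=\ln(\rho/\nu_i)-\ln z$, which differs from $r_i$ by a constant. By Lemma 1, the sum $R=\sum_iR_i$ satisfies the hypotheses of Lemma 2. This proves safety.

Let $T=\{R\ge2\lambda\}$. On $T$ we have $\rho\ge e^\lambda\rho_{\rm base}\ge\sigma$. Hence $\mathbb E_\sigma[u_i\mathbf 1_T]\le u_i(\rho)$ for each $i$.

For $y\notin T$, write $p_i=\rho(u_i\ge u_i(y))$. Lemma 1 gives $f(p_i)\le R_i(y)<2\lambda$. Thus $p_i+\theta>1/(2nL)$, and so $p_i>(1-\gamma)(p_i+\theta)$. Applying Lemma 1 again,

$$\frac{u_i(y)}{u_i(\rho)}\le\frac1{(1-\gamma)(p_i+\theta)}\le\frac{L\,R_i(y)}{(1-\gamma)\,\varepsilon}.$$

Average over $i$, integrate against $\sigma$, and use $n\varepsilon=\lambda$. Lemma 2 gives

$$\frac1n\sum_i\frac{u_i(\sigma)}{u_i(\rho)}\le1+\frac{L\,\mathbb E_\sigma R}{(1-\gamma)\lambda}\le1+\frac{2L}{1-\gamma}.$$

For $\theta=(4n)^{-2}$ we have $L=\ln(1+16n^2)\le4n$, so $\gamma\le1/2$. For $\theta=1/(n\ln^2n)$ we have $L\sim\ln n$ and $\gamma\to0$. ∎

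### A.4 Proof of Theorem 4

**Lemma 3 (Monotonicity).** *For a fixed ordering and full-support policies $\rho,\sigma$, we have $\langle R^\rho-R^\sigma,\rho-\sigma\rangle\le0$.*

*Proof.* List the responses as $y_1,y_2,\dots$ in order, and put $\delta_j=\rho(y_j)-\sigma(y_j)$ and $d_j=\sum_{l\le j}\delta_l$. Both $d_0$ and the last $d_j$ are zero. Take any policy on the segment from $\sigma$ to $\rho$. Let $P_j$ be its cumulative probabilities, and let $\dot R_j$ be the derivative of the rank reward of $y_j$ along the segment. It suffices to prove $\sum_j\delta_j\dot R_j\le0$.

Put $p_j(t)=P_{j-1}+t(P_j-P_{j-1})$ and $\psi=-f'$. The function $\psi$ is positive and decreasing. Let $\mu_j$ be the distribution function on $[0,1]$ whose density is proportional to $e^{-f(p_j(t))}$. This density is increasing, so $\mu_j(t)\le t$.

By (2), the rank reward of $y_j$ is $-\ln\int_0^1e^{-f(p_j(t))}dt$. Differentiating gives

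$$-\delta_j\dot R_j=\int_0^1\psi(p_j(t))\,\delta_j(d_{j-1}+t\delta_j)\,d\mu_j(t).$$

Let $\xi_j(t)=d_{j-1}+\mu_j(t)\delta_j$. Since $\delta_j^2(t-\mu_j(t))\ge0$, we obtain

$$-\delta_j\dot R_j\ge\int_0^1\psi(p_j(t))\,d\Big(\frac{\xi_j(t)^2}2\Big)\ge\frac{\psi(P_j)d_j^2-\psi(P_{j-1})d_{j-1}^2}2.$$

The last step integrates by parts and uses that $\psi$ is decreasing. Summing over $j$, the right side telescopes to $0$. ∎

**Proof of Theorem 4.** Write $F(\rho)=\sum_iR_i^\rho$. Its values lie in $[0,M]$, where $M=nf(0)=\lambda/(L\theta)$. The map that sends $S$ to $F(\rho)$, with $\rho\propto\rho_{\rm base}e^S$, is continuous from $[0,M]^Y$ to itself. Brouwer's theorem gives a fixed point $S^*$, with policy $\rho^*$. By Theorem 2, the rewards $R_i^{\rho^*}$ form an equilibrium. Without ties, Theorem 2 also shows that every equilibrium policy arises from such a fixed point.

Let $D_t=\mathrm{KL}(\rho^*\|\rho_t)$ and $G_t=F(\rho_t)-S_t$. Then $|G_t|\le M$ and $\rho_{t+1}\propto\rho_te^{\eta_tG_t}$. Hoeffding's lemma gives

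$$D_{t+1}=D_t-\eta_t\mathbb E_{\rho^*}G_t+\ln\mathbb E_{\rho_t}e^{\eta_tG_t}\le D_t+\eta_t\langle G_t,\rho_t-\rho^*\rangle+\frac{\eta_t^2M^2}2.$$

By Lemma 3 and $F(\rho^*)=S^*$,

$$\langle G_t,\rho_t-\rho^*\rangle\le-\langle S_t-S^*,\rho_t-\rho^*\rangle=-D_t-\mathrm{KL}(\rho_t\|\rho^*)\le-D_t.$$

Thus $D_{t+1}\le(1-\eta_t)D_t+\eta_t^2M^2/2$. Since $\eta_0=1$, induction gives $D_t\le2M^2/(t+1)$ for $t\ge1$. The same sequence $\rho_t$ converges to the policy of every fixed point, so that policy is unique. ∎

### A.5 Proof of Theorem 5

Let $\tau=2\lambda/n$ and $J=\lfloor\frac12\log_2(1/\tau)\rfloor$. If $J<66$, then $n/\lambda$ is bounded by a universal constant, and an instance with one response proves the claim for small enough $c$. Assume from now on that $J\ge66$.

For $0<q<1$, let $g(q)$ be the largest $p$ with $(p,1-p)\in\mathcal R((q,1-q))$, and put $G(q)=g(q)-q\ge0$. By data processing, every $\rho\in\mathcal R(\nu)$ satisfies $\rho(A)\le g(\nu(A))$ for all nonempty proper subsets $A$.

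**Step 1: safety implies $G\le\tau$.** Let $p=g(q)$, $\rho=(p,1-p)$ and $\nu=(q,1-q)$. Give all providers the utility $(1,0)$, and take $\rho_{\rm base}\propto\rho\,(\nu/\rho)^n$. If every provider submits $\ln(\rho/\nu)$, then each $\nu_i$ equals $\nu$ and the rewards form an equilibrium.

The normalizing constant $\mathbb E_\rho(\nu/\rho)^n$ is at least $1$. Hence the first response has base probability at most $p(q/p)^n$, and

$$\lambda\ge\mathrm{KL}(\rho\|\rho_{\rm base})\ge np\ln(p/q)+(1-p)\ln(1-p)\ge n(p-q)-1.$$

Since $\lambda\ge1$, this gives $G(q)\le\tau$.

**Step 2: a scale with little influence.** Consider the points $2^j\tau$ for $0\le j\le J$, all of which are at most $2^{-J}$. The $J$ successive increments of $G$ sum to at most $\tau$. So there is a $q$ with

$$\tau\le q\le2^{-J}\le1/J,\qquad G(2q)-G(q)\le\tau/J.$$

**Step 3: one provider with three utility levels.** Give the levels $2,1,0$ the probabilities $q,q,1-2q$. Let $(p_2,p_1,p_0)$ be a best response to this distribution, and define

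$$x_2=\frac{p_2}q,\qquad x_1=\frac{p_1}q,\qquad x_0=\frac{p_0}{1-2q}.$$

By data processing, the provider may put mass $g(q)$ on level 2 and split the rest proportionally. Therefore

$$2p_2+p_1\ge2g(q)+q-\frac{qG(q)}{1-q}.\tag{4}$$

Combining (4) with $p_2\le g(q)$ gives $p_1\ge q-2q\tau$ and $p_2+p_1\ge2q$. Combining (4) with $p_2+p_1\le g(2q)$ gives

$$p_1\le q+2\big(G(2q)-G(q)\big)+2q\tau\le q+4\tau/J.$$

Put $\kappa=4\tau/(Jq)\le4/J$. Using also $g(2q)\le2q+\tau\le3q$, we conclude that

$$1-2\tau\le x_1\le1+\kappa,\qquad1-2\tau\le x_0\le1,\qquad2p_2+p_1\le6q.\tag{5}$$

**Step 4: an equilibrium of $n$ providers.** Let $N=\lceil32/(Jq)\rceil$. Then

$$32/J\le Nq\le33/J\le1/2,$$

and $N\le33/(J\tau)\le n$. Split the providers into $N$ groups whose sizes $n_j$ differ by at most one.

The responses are $N$ *shared* responses $s_1,\dots,s_N$ and all vectors $\omega\in\{0,1,2\}^n$. Provider $i$ has utility $\omega_i$ for $\omega$. She has utility $1$ for $s_j$ if she belongs to group $j$, and $0$ otherwise.

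Let $\zeta=p_1/2=qx_1/2\le q$. Define $\rho$ by giving mass $\zeta$ to each $s_j$. Give the remaining mass $1-N\zeta\ge1/2$ to the vectors, with independent coordinates that equal $2,1,0$ with probabilities

$$\frac{p_2}{1-N\zeta},\qquad\frac{p_1-\zeta}{1-N\zeta},\qquad\frac{p_0-(N-1)\zeta}{1-N\zeta}.$$

These probabilities are positive. Under $\rho$, each $u_i$ has law $(p_2,p_1,p_0)$.

Put $X_i(y)=x_{u_i(y)}$ and $w=\rho/\prod_iX_i$, and take $\rho_{\rm base}\propto w$. The rewards $\ln X_i$ induce $\rho$, with $\nu_i=\rho/X_i$. Under $\nu_i$, the utility $u_i$ has law $(q,q,1-2q)$.

The pair $(\rho,\nu_i)$ is the image of the pair in Step 3 under the kernel $a\mapsto\rho(\cdot\mid u_i=a)$. So $\rho\in\mathcal R(\nu_i)$. Conversely, the map $u_i$ sends any permitted deviation to a permitted choice in Step 3 with the same utility. The rewards therefore form an equilibrium, and $u_i(\rho)\le6q$ by (5).

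**Step 5: a policy that everyone prefers.** By (5) and $n_j-1\le n/N$,

$$w(s_j)=\frac q2\,x_1^{-(n_j-1)}x_0^{-(n-n_j)}\ge\frac q2\,e^{-\kappa n/N}\ge\frac q2\,e^{-\lambda/4},$$

because $\kappa n/N=8\lambda/(JNq)\le\lambda/4$. The ratio of any two weights $w(s_j)$ is $1$, $x_1/x_0$ or $x_0/x_1$, and hence is at most $2$.

Conditional on the response being a vector, the $X_i$ are independent under $\rho$. Moreover,

$$\mathbb E_\rho[1/X_i\mid\text{vector}]=\frac{1-\zeta/x_1-(N-1)\zeta/x_0}{1-N\zeta}\le1+\frac{q(x_1-1)}{2(1-N\zeta)}\le1+q\kappa.$$

The total $w$-weight of the vectors is therefore at most $e^{nq\kappa}=e^{8\lambda/J}\le e^{\lambda/4}$.

Let $\sigma\in\Sigma$ be induced by giving reward $\lambda$ to the shared responses and $0$ to the vectors. The odds of a shared response under $\sigma$ are at least

$$e^\lambda\cdot\frac{Nq}2\,e^{-\lambda/4}\cdot e^{-\lambda/4}\ge\frac{16e^{\lambda/2}}J.$$

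Shared responses thus have total probability at least $\frac12\min\{1,16e^{\lambda/2}/J\}$. Each $s_j$ receives at least a $1/(2N)$ fraction of it. For every $i$,

$$\frac{u_i(\sigma)}{u_i(\rho)}\ge\frac{\min\{1,16e^{\lambda/2}/J\}}{24Nq}\ge\frac{\min\{J,16e^{\lambda/2}\}}{792}.$$

Since $J$ is at least a universal constant times $\ln(2+n/\lambda)$, the theorem follows. ∎

### A.6 Proof of Theorem 6

**The rule.** Let $\varepsilon=\lambda/(2n)$ and $\theta=\min\{1,\varepsilon\}$. Then $\ln2\le L\le\ln(2+2n/\lambda)$. Define

$$C(\rho,\nu)=\mathrm{KL}(\rho\|\nu)+\max_y\ln\frac{\nu(y)}{\rho(y)}.$$

This is the mean under $\rho$ of the reward that turns $\nu$ into $\rho$, normalized to have minimum $0$. Both terms are nonnegative, convex in $\rho$, and nonincreasing under kernels. Hence $\mathcal M(\nu)=\{\rho:C(\rho,\nu)\le\varepsilon\}$ is an influence rule with convex values. So is

$$\mathcal R(\nu)=\big\{\tfrac12(\rho'+\rho''):\ \rho'\in\mathcal H_{\varepsilon,\theta}(\nu),\ \rho''\in\mathcal M(\nu)\big\}.$$

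**Safety.** Let $\rho=\frac12(\rho'+\rho'')\in\mathcal R(\nu_i)$. Put

$$R_i=\ln\frac\rho{\nu_i}+\varepsilon,\qquad R'=\ln\frac{\rho'}{\nu_i}+\varepsilon,\qquad R''=\ln\frac{\rho''}{\nu_i}+\varepsilon.$$

Lemma 1 and $e^{-\varepsilon}\le z\le1$ give $R'\ge0$ and $\mathrm{KL}(\rho'\|\nu_i)\le\varepsilon$. The definition of $\mathcal M$ gives the same two bounds for $R''$ and $\rho''$. By concavity of the logarithm and convexity of KL,

$$R_i\ge\tfrac12(R'+R'')\ge0,\qquad\mathbb E_\rho R_i\le2\varepsilon=\lambda/n.$$

Thus Lemma 2 applies to $R=\sum_iR_i$ whenever all providers' constraints hold. In particular, the rule is safe.

**Fairness.** At an equilibrium, linearity of $u_i$ implies that $\rho'$ and $\rho''$ are best responses in their respective sets. Write $m,m',m''$ for $u_i(\rho),u_i(\rho'),u_i(\rho'')$. Then $m',m''\le2m$.

Fix $y$ and let $\rho_t=(1-t)\rho''+t\delta_y$, where $\delta_y$ is the point mass at $y$. At $t=0$, the KL term of $C(\rho_t,\nu_i)$ has derivative

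$$\ln\frac{\rho''(y)}{\nu_i(y)}-\mathrm{KL}(\rho''\|\nu_i)\le R''(y).$$

The maximum term increases by at most $-\ln(1-t)$. Hence

$$C(\rho_t,\nu_i)\le\varepsilon+t(R''(y)+1)+O(t^2).$$

Take any $a>(R''(y)+1)/\varepsilon$. Since $C$ is convex and $C(\nu_i,\nu_i)=0$, the policy $(1-at)\rho_t+at\nu_i$ lies in $\mathcal M(\nu_i)$ for small $t>0$. Optimality of $\rho''$ and nonnegativity of $u_i$ give

$$m''\ge(1-at)\big((1-t)m''+t\,u_i(y)\big).$$

Letting $t\to0$ yields $u_i(y)\le(1+a)m''$. Therefore

$$\frac{u_i(y)}m\le2+\frac{2R''(y)+2}\varepsilon.\tag{6}$$

Now let $p=\rho'(u_i\ge u_i(y))$. Lemma 1 gives $R'(y)\ge f(p)$. There are two cases.

- If $p\ge\theta$, then $u_i(y)/m\le2/p\le4/(p+\theta)\le4LR'(y)/\varepsilon$.
- If $p<\theta$, then $R'(y)\ge f(\theta)\ge1/(2L)$. The term $2/\varepsilon$ in (6) is then at most $4LR'(y)/\varepsilon$.

Since $4L\ge2$, both cases give

$$\frac{u_i(y)}m\le2+\frac{4L\,(R'(y)+R''(y))}\varepsilon\le2+\frac{8L\,R_i(y)}\varepsilon.$$

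Average over $i$ and integrate against $\sigma$. By Lemma 2, the result is at most $2+16L\,\mathbb E_\sigma R/\lambda\le2+32L$.

**Existence.** Choose $\Lambda>\lambda+\max_y\ln(1/\rho_{\rm base}(y))$, and let

$$\mathcal R_\Lambda(\nu)=\{\rho\in\mathcal R(\nu):\rho\le e^{\Lambda-\varepsilon}\nu\}.$$

This correspondence has nonempty compact convex values and a closed graph over full-support $\nu$. It also respects data processing.

It is lower hemicontinuous. Indeed, if $\nu^k\to\nu$, write $\nu^k=(1-t_k)\nu+t_k\xi^k$ with distributions $\xi^k$ and $t_k\to0$. For $\rho\in\mathcal R_\Lambda(\nu)$, data processing puts $(1-t_k)\rho+t_k\xi^k$ in $\mathcal R_\Lambda(\nu^k)$, and this sequence converges to $\rho$.

Represent each reward by its multiplier $X_i=e^{r_i}\in[e^{-\varepsilon},e^{\Lambda-\varepsilon}]^Y$. Map a profile to the product over $i$ of the sets

$$\{\tilde\rho/\nu_i:\ \tilde\rho\text{ maximizes }u_i\text{ on }\mathcal R_\Lambda(\nu_i)\}.$$

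By Berge's maximum theorem, this map is upper hemicontinuous. Its values are nonempty, compact and convex, so Kakutani's theorem gives a fixed point.

At the fixed point, the aligned policy $\rho$ equals $\nu_iX_i$ for every $i$, and all providers' constraints hold. Lemma 2 then gives

$$R_i(y)\le R(y)\le\lambda+\ln(1/\rho_{\rm base}(y))<\Lambda.$$

The added constraints are therefore slack. Each $\mathcal R(\nu_i)$ is convex and each $u_i$ is linear, so $\rho$ maximizes $u_i$ over all of $\mathcal R(\nu_i)$. The fixed point is an equilibrium. ∎
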